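\documentclass[12pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\def\E{\textnormal{E}}
\def\pr{\textnormal{pr}}
\def\BM{\textnormal{BM}_+}
\def\CH{\textnormal{CH}}
\def\R{\mathbb{R}}
\def\Y{\mathbb{Y}}
\def\T{\mathbb{T}}
\def\dd{\mathrm{d}}

\begin{document}

\title{Separating Contagion from a Latent Environment\\ in Spatiotemporal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Events may cluster because they share a latent environment, as in a Cox process, or because they trigger one another, as in a Hawkes process. It is shown that in space and time the two mechanisms can be separated exactly. The environment is an arbitrary random measure with locally finite mean. No stationarity, smoothness, mixing or parametric form is imposed on it. On $\R\times\R^d$, $d\ge1$, if events can occur everywhere, their law determines a continuous translation invariant triggering kernel, together with the joint law of events and environment. The general theorem covers inhomogeneous kernels, networks and windows with an unobserved exterior, and confines any ambiguity to one degenerate type of kernel. For a purely temporal Hawkes process with constant baseline, all compatible kernels are found. A consistent estimator of the kernel is given which needs no model for the environment.
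\end{abstract}

\section{Introduction}

Fires, crimes, earthquakes and cases of disease occur in clusters that persist over time. Cox processes attribute such patterns to an unobserved random intensity, usually log-Gaussian (M{\o}ller et al., 1998) or of shot noise type (Wolpert and Ickstadt, 1998). Bassetti et al.\ (2023) drive a shot noise intensity by an autoregressive gamma random measure, and use it to describe the persistence of wildfires through latent spatial and temporal factors. Fires also start other fires, and self-exciting processes (Hawkes, 1971; Reinhart, 2018) explain persistence in that way. The two explanations have different consequences. Under the first, preventing an event changes nothing else. Under the second, it prevents all descendants of that event.

Whether data can decide between them is an old question, and the best known answers are negative. Feller (1943) observed that heterogeneity and contagion can produce the same count distribution. Bartlett (1964) found spatial cluster processes that are also Cox processes. Hawkes (1971) matched the spectrum of a self-exciting process with that of a Cox process, and Jung and Lee (2026) study how common signals create spurious cross-excitation in the multivariate case. The closest work is a recent preprint (arXiv:2612.26908, 2026), which asks when a Hawkes process is exactly a Cox process and constructs a directing intensity for the exponential kernel. Models containing both mechanisms are nevertheless fitted in practice (Mohler, 2013; Miscouridou et al., 2023). The split between the mechanisms then appears to rest on the model chosen for the environment.

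We show that this is not so: the split is a property of the law of the events. There are three contributions.

First, we compare two models with arbitrary backgrounds and arbitrary continuous kernels that give the same law on an observation window. Theorem~\ref{th:main} shows that the kernels agree up to a factor depending on the receiving point. It also shows that they agree exactly, unless the instantaneous excitation at that point is equally strong from every location that excites it. Translation invariant kernels on $\R^d$, $d\ge1$, cannot behave in this way, so they are always identified. To our knowledge, identification of the whole kernel against unrestricted backgrounds has not been established before.

Second, we show that the exception is real. For a temporal Hawkes process with constant baseline, Theorem~\ref{th:time} lists all compatible kernels. There is only one unless the kernel is exponential. In that case every branching ratio between zero and the true one is compatible with the data.

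Third, we obtain a strongly consistent estimator of the kernel that treats the background as completely unknown.

The proofs start from the generating functional equation of Hawkes and Oakes (1974). Continuing a Laplace transform analytically, in order to remove unobserved heterogeneity, is a familiar idea in duration analysis (e.g., Honor\'e, 1993). Here it allows us to concentrate test functions at single points, however rough the background is. Two such points reveal the shape of the kernel, and three interleaved points reveal its scale.

Section~\ref{sec:model} defines the model, Section~\ref{sec:id} states the identification results, and Section~\ref{sec:inf} treats estimation. Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

\section{Cox Processes with Contagion}\label{sec:model}

\subsection{The Cox--Hawkes Process}

Let $\Y$ be an open subset of $\R^d$ with Lebesgue measure, or a finite set with counting measure, in which case we put $d=0$. Let $\T\subset\R$ be an open interval and $S=\T\times\Y$. Points are written $z=(t,x)$ and $z'=(t',x')$, and $\dd z$ is the product measure. For $A\subset S$, $\BM(A)$ denotes the bounded measurable nonnegative functions that vanish outside a bounded subset of $A$. We write $M(f)=\int f\,\dd M$.

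A \emph{kernel} is a continuous function $h\ge0$ on $\{(z,z')\in S^2:t\le t'\}$ such that
\[
C_h=\sup_{z,\;t'\ge t}\int_\Y h(z,(t',x'))\,\dd x'<\infty .
\]
It is \emph{translation invariant} if it has the form $h(z'-z)$. We set
\[
a(z)=h(z,z),\qquad Hw(z)=\int_{t'>t}h(z,z')w(z')\,\dd z' .
\]

\begin{definition}[$\CH(X,h)$]
Let $X$ be a random measure on $S$, called the background. Given $X$, generation zero is a Poisson process with mean measure $X$. Each point $z$ of each generation independently produces a Poisson process of children with intensity $h(z,z')1\{t'>t\}$. The superposition $N$ of all generations is the Cox--Hawkes process $\CH(X,h)$.
\end{definition}

We assume throughout that $\E N(B)<\infty$ for bounded $B$. The \emph{total intensity} is the random measure $\Lambda$ defined by
\[
\Lambda(v)=X(v)+N(Hv).
\]
Summing over generations gives $\E\Lambda=\E N$, so $\Lambda$ is locally finite. The density of its absolutely continuous part is denoted by $\lambda$.

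\begin{example}[Continuous time]\label{ex:cont}
Miscouridou et al.\ (2023) take a log-Gaussian background and a kernel of the form $\alpha\exp\{-\beta(t'-t)-\|x'-x\|^2/\sigma^2\}$. Shot noise backgrounds and bounded power law kernels are also covered. So are backgrounds that have atoms, are singular, or have infinite variance.
\end{example}

\begin{example}[Discrete time]\label{ex:disc}
Replace $\T$ by an interval of integers with counting measure, and define $h$ only for $t<t'$. Given $X$ and the past, the pattern $N_t$ is then Poisson with mean measure
\[
X_t(\dd x')+\sum_{s<t}\int h((s,x),(t,x'))\,N_s(\dd x)\,\dd x' .
\]
The model of Bassetti et al.\ (2023) has $h=0$ and $X_t(\dd x)=\kappa_t\int K(x,\theta)W_t(\dd\theta)\,\dd x$, where $(W_t)$ is an autoregressive gamma random measure. A nonzero $h$ adds the spread of fires to that model.
\end{example}

\subsection{Observation Windows and Flat Kernels}

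Events are observed on $U=I\times D$, where $I\subset\T$ is an open interval and $D\subset\Y$ is open. Events outside $U$ are hidden but still trigger others. The effect of events cannot be learned where none occur, so we use the following condition:
\begin{itemize}
\item[(A)] $\pr\{\lambda(z)>0\}>0$ for almost every $z\in U$.
\end{itemize}
It holds if $X$ has a density with positive mean, as the log-Gaussian and Gaussian shot noise backgrounds do. Whatever $X$ is, it also holds if each point of $U$ can be triggered from an earlier point in the support of $\E N$.

\begin{definition}[Flat kernel]
A kernel $h$ is flat at $z'=(t',x')\in U$ if $a(z')>0$ and $h((t',x),z')\in\{0,a(z')\}$ for every $x\in D$.
\end{definition}

When $D$ is connected, flatness means that an event anywhere in $D$ has the same positive instantaneous effect at $x'$ as an event at $x'$ itself. The Gaussian kernel of Example~\ref{ex:cont} is nowhere flat. When $\Y$ is a single point, flatness just means $a(z')>0$.

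\section{Identification}\label{sec:id}

Objects belonging to a second model $\CH(\tilde X,\tilde h)$ carry a tilde. Two models are \emph{equivalent on $U$} if the restrictions of $N$ and $\tilde N$ to $U$ have the same law.

\subsection{Laplace Functionals}

For $f,v\in\BM(S)$ consider the equation
\begin{equation}\label{eq:w}
w=v+1-(1-f)e^{-Hw}.
\end{equation}
By a solution we mean a bounded $w\ge0$ that vanishes at all times later than the supports of $f$ and $v$.

\begin{proposition}\label{pr:lap}
Equation \eqref{eq:w} has a unique solution. If $f\le1$, it satisfies
\begin{equation}\label{eq:joint}
\E\Big[e^{-\Lambda(v)}\prod_{z\in N}(1-f(z))\Big]=\E e^{-X(w)} .
\end{equation}
For any $f\in\BM(S)$, let $w_f$ be the solution with $v=0$ and put $v_f=fe^{-Hw_f}$. Then
\[
\Phi(f):=\E e^{-\Lambda(v_f)}=\E e^{-X(w_f)} .
\]
If two models are equivalent on $U$, then $\Phi(f)=\tilde\Phi(f)$ for every $f\in\BM(U)$, including those larger than one.
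\end{proposition}

Call $z$ \emph{regular} if $\E\lambda(z)<\infty$ and, almost surely, the total variation of $\Lambda(\dd z')-\lambda(z)\dd z'$ on the ball of radius $\epsilon$ about $z$ is $o(\epsilon^{d+1})$. By Lebesgue's differentiation theorem for measures and Fubini's theorem, almost every $z$ is regular. Put
\[
\varphi_a(\omega)=(e^{a\omega}-1)/a\quad(a>0),\qquad \varphi_0(\omega)=\omega .
\]

\begin{proposition}\label{pr:points}
Let two models be equivalent on $U$. Let $z_1,\dots,z_n\in U$ be regular for both, with $t_1\le\dots\le t_n$ and repetitions allowed, and let $u_1,\dots,u_n>0$. There are $\omega_i>0$ and $b_i\in[0,C_h(t_n-t_i)]$ with
\begin{equation}\label{eq:tri}
u_i=\varphi_{a(z_i)}(\omega_i)\exp\Big(b_i+\sum_{j>i}h(z_i,z_j)\omega_j\Big),\qquad i=1,\dots,n,
\end{equation}
and $\tilde\omega_i,\tilde b_i$ satisfying the same relations for $\tilde h$, such that
\begin{equation}\label{eq:points}
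\E\exp\Big(-\sum_i\omega_i\lambda(z_i)\Big)=\E\exp\Big(-\sum_i\tilde\omega_i\tilde\lambda(z_i)\Big).
\end{equation}
\end{proposition}

Points with equal times may be listed in any order. The order matters in \eqref{eq:tri}, while the random variables $\lambda(z_i)$ do not depend on it. This is how space helps to separate the two mechanisms.

\subsection{Uniqueness of the Decomposition}

Below, $h(\cdot,z')$ is regarded as a function on $\{z\in U:t\le t'\}$.

\begin{theorem}\label{th:main}
Let $\CH(X,h)$ and $\CH(\tilde X,\tilde h)$ be equivalent on $U$, and let one of them satisfy \textnormal{(A)}.
\begin{itemize}
\item[(i)] For every $z'\in U$, \ $\tilde a(z')\,h(\cdot,z')=a(z')\,\tilde h(\cdot,z')$.
\item[(ii)] For almost every $z'\in U$ the following holds. If $h(\cdot,z')\ne\tilde h(\cdot,z')$, then $a(z')\ne\tilde a(z')$, and each of these two functions is either identically zero or comes from a kernel that is flat at $z'$.
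\item[(iii)] If each kernel is flat only on a null set, then $h=\tilde h$ on $U\times U$. If moreover $U=S$, then $(N,X)$ and $(\tilde N,\tilde X)$ have the same law.
\end{itemize}
\end{theorem}

\begin{corollary}[Space and time]\label{co:space}
Let $d\ge1$, and let $N$ be a point process on $\R\times\R^d$ whose mean measure is locally finite and has full support. There is at most one pair, consisting of a translation invariant kernel $h$ and a law for $X$, such that $N$ has the law of $\CH(X,h)$.
\end{corollary}

Thus the branching ratio $\int h$, the range of contagion and the conditional law of the environment given the events are all functionals of the law of the events.

\begin{corollary}[Networks]\label{co:net}
Let $\Y$ be finite, $I=\T=\R$ and $h((t,i),(t',j))=h_{ij}(t'-t)$, and assume \textnormal{(A)}. Suppose that $h_{ij}(0)\notin\{0,h_{jj}(0)\}$ for some observed nodes $i,j\in D$. Then the law of the observed nodes determines $h_{kj}$ for every $k\in D$, whatever the common input and the hidden nodes are.
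\end{corollary}

\begin{corollary}[Discrete time]\label{co:disc}
In the setting of Example~\ref{ex:disc}, let two models be equivalent on $U$, and let one satisfy \textnormal{(A)}. Then $h=\tilde h$ on $U\times U$, with no exception. If $U=S$, then $(N,X)$ and $(\tilde N,\tilde X)$ have the same law.
\end{corollary}

In particular, if spread is added to the model of Bassetti et al.\ (2023), then no latent dynamics, autoregressive gamma or otherwise, can absorb any part of it.

\subsection{The Purely Temporal Case}

When $\Y$ is a single point, Theorem~\ref{th:main} shows that equivalent translation invariant kernels are proportional. The next result determines the possible factors when the data come from an ordinary Hawkes process.

\begin{theorem}\label{th:time}
Let $\Y$ be a single point and $\T=(0,\infty)$. Let $N$ be $\CH(\mu\,\dd t,h)$, where $\mu>0$ and $h$ is translation invariant with $\int h<1$. Let $\mathcal I$ be the set of translation invariant kernels $\tilde h$ such that $N$ has the law of $\CH(\tilde X,\tilde h)$ for some $\tilde X$. If $h(t)=ae^{-bt}$ with $0<a<b$, then
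\[
\mathcal I=\{\tilde a e^{-bt}:0\le\tilde a\le a\}.
\]
For every other $h$, $\mathcal I=\{h\}$.
\end{theorem}

Whether $0\in\mathcal I$ is the question of arXiv:2612.26908 (2026), whose Proposition 2.1 gives the Cox representation of the stationary exponential process. We claim no novelty for that endpoint. For $0<\tilde a<a$ the background constructed in the proof is a constant plus a multiple of a branching process with immigration. Attaching independent uniform locations to the events shows that the flatness exception in Theorem~\ref{th:main} is needed on every bounded region.

\section{Inference}\label{sec:inf}

Let $P$ be the law of $N$ on $U$, and let $\hat P_n$ be random laws that converge weakly to $P$ almost surely. For instance, $\hat P_n$ may be the empirical law of independent replicates, or of the time shifts of a single stationary ergodic record.

Let $d\ge1$, and let $\mathcal K$ be a compact subset of $L^1([0,\infty)\times\R^d)$ consisting of translation invariant kernels that are nowhere flat. Fix a metric $\rho$ for weak convergence. By separability there are models $\CH(X_j,h_j)$, $j\ge1$, with $h_j\in\mathcal K$, whose laws $P_j$ on $U$ are dense among the laws of all models with kernel in $\mathcal K$. Following the minimum distance method of Wolfowitz (1957), let $j_n$ be the first index with
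\[
\rho(\hat P_n,P_{j_n})<\inf_j\rho(\hat P_n,P_j)+1/n,
\]
and put $\hat h_n=h_{j_n}$.

\begin{proposition}\label{pr:cons}
Let $N$ be $\CH(X,h)$ with $h\in\mathcal K$, and assume \textnormal{(A)}. Then, almost surely, $\hat h_n\to h$ in $L^1$ on the set of observed lags $\{z'-z:z,z'\in U,\ t\le t'\}$.
\end{proposition}

\section{Discussion}\label{sec:disc}

A model for the latent environment, whether log-Gaussian or autoregressive gamma, regularises the separation of environment from contagion. In space and time it is not needed to define that separation.

The results have limits. The background is exogenous, meaning that it does not react to the events. Children are Poisson given the position of their parent. Kernels are continuous up to lag zero, which excludes the heat kernel. Proposition~\ref{pr:cons} gives no rate and no practical algorithm, and since the proof uses analytic continuation, rates may be slow. Finally, Theorem~\ref{th:time} assumes a constant true baseline. We have not determined the possible factors for flat kernels when both backgrounds are random.

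\section*{References}
{\small\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item arXiv:2612.26908 (2026). When is a Hawkes process a Cox process? Preprint.
\item Bartlett, M. S. (1964). The spectral analysis of two-dimensional point processes. \emph{Biometrika} 51, 299--311.
\item Bassetti, F., R. Casarin, M. Iacopini and A. Peruzzi (2023). A spatiotemporal gamma shot noise Cox process. arXiv:2308.08481.
\item Feller, W. (1943). On a general class of ``contagious'' distributions. \emph{Ann. Math. Statist.} 14, 389--400.
\item Hawkes, A. G. (1971). Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika} 58, 83--90.
\item Hawkes, A. G. and D. Oakes (1974). A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.} 11, 493--503.
\item Honor\'e, B. E. (1993). Identification results for duration models with multiple spells. \emph{Rev. Econ. Stud.} 60, 241--246.
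\item Jung, J. and K. Lee (2026). Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428.
\item Miscouridou, X., S. Bhatt, G. Mohler, S. Flaxman and S. Mishra (2023). Cox-Hawkes: doubly stochastic spatiotemporal Poisson processes. \emph{Trans. Mach. Learn. Res.}
\item Mohler, G. (2013). Modeling and estimation of multi-source clustering in crime and security data. \emph{Ann. Appl. Stat.} 7, 1525--1539.
\item M{\o}ller, J., A. R. Syversveen and R. P. Waagepetersen (1998). Log Gaussian Cox processes. \emph{Scand. J. Statist.} 25, 451--482.
\item Reinhart, A. (2018). A review of self-exciting spatio-temporal point processes and their applications. \emph{Statist. Sci.} 33, 299--318.
\item Widder, D. V. (1941). \emph{The Laplace Transform}. Princeton University Press.
\item Wolfowitz, J. (1957). The minimum distance method. \emph{Ann. Math. Statist.} 28, 75--88.
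\item Wolpert, R. L. and K. Ickstadt (1998). Poisson/gamma random field models for spatial statistics. \emph{Biometrika} 85, 251--267.
\end{list}}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{pr:lap}]
Let the supports of $f$ and $v$ lie between the times $t_-$ and $t_+$. Consider bounded functions $w\ge0$ vanishing after $t_+$. The right side of \eqref{eq:w} equals $v+(1-e^{-Hw})+fe^{-Hw}$. It is again such a function, bounded by $\|v\|_\infty+1+\|f\|_\infty$. For two inputs $w_1,w_2$, the outputs differ at time $t$ by at most
\[
(1+\|f\|_\infty)\,C_h\int_t^{t_+}\sup_x|w_1-w_2|(s,x)\,\dd s .
\]
Picard iteration on bounded time intervals therefore gives existence and uniqueness. It also gives continuous dependence on $f$, uniformly on such intervals.

Let $f\le1$. Let $q(z)$ be the expected product of $(1-f)e^{-Hv}$ over a point $z$ and all its descendants. Conditioning on the children gives $q=(1-f)e^{-Hv}e^{-H(1-q)}$. Hence $w=v+1-q$ solves \eqref{eq:w}. Since $\Lambda(v)=X(v)+N(Hv)$, the left side of \eqref{eq:joint} equals $\E e^{-X(v)-X(1-q)}=\E e^{-X(w)}$.

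For any $f$ we have $w_f=v_f+1-e^{-Hw_f}$. So $w_f$ also solves \eqref{eq:w} with the pair $(f,v)$ replaced by $(0,v_f)$, and \eqref{eq:joint} gives $\E e^{-\Lambda(v_f)}=\E e^{-X(w_f)}$. Applying \eqref{eq:joint} with $v=0$ then gives
\begin{equation}\label{eq:key}
\E e^{-\Lambda(v_f)}=\E\prod_{z\in N}(1-f(z)),\qquad f\le1 .
\end{equation}

We show that $s\mapsto\Phi(sf)$ is real analytic on $(0,\infty)$. Work in the Banach algebra of bounded measurable complex functions on the part of $S$ between $t_-$ and $t_+$. The map $(s,w)\mapsto w-1+(1-sf)e^{-Hw}$ is holomorphic. Its derivative in $w$ is $\mathrm{Id}-mH$, where $m=(1-sf)e^{-Hw}$. This operator is invertible, because
\[
\|(mH)^k\|\le\{\|m\|_\infty C_h(t_+-t_-)\}^k/k! .
\]
By the implicit function theorem, $s\mapsto w_{sf}$ extends holomorphically to a neighbourhood of any $s_0>0$. On a smaller neighbourhood, $se^{-Hw_{sf}}$ has positive real part everywhere. There $e^{-\Lambda(v_{sf})}$ is almost surely holomorphic in $s$ and bounded by one, so its expectation is holomorphic.

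For equivalent models and $f\in\BM(U)$, \eqref{eq:key} gives $\Phi(sf)=\tilde\Phi(sf)$ for small $s>0$. By analyticity the equality holds at $s=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:points}]
Let $Q_i$ be the product of the time interval $(t_i+(i-1)\epsilon,\,t_i+i\epsilon)$ and the ball of radius $\epsilon$ about $x_i$. The time intervals are disjoint and increase with $i$. Let $f_\epsilon\ge0$ be continuous, supported in $\bigcup_iQ_i$, of size $O(\epsilon^{-d-1})$, with integral $u_i$ over $Q_i$. Write $v_\epsilon=v_{f_\epsilon}$ and $w_\epsilon=w_{f_\epsilon}$. Then
\[
0\le v_\epsilon\le f_\epsilon,\qquad w_\epsilon=v_\epsilon+r_\epsilon,\qquad r_\epsilon=1-e^{-Hw_\epsilon}\in[0,1].
\]
Take a sequence $\epsilon\to0$ along which $\omega_i^\epsilon=\int_{Q_i}v_\epsilon$ converges to some $\omega_i$ for each $i$, and likewise in the second model.

Let $m_i(t)$ be the integral of $v_\epsilon$ over the part of $Q_i$ later than $t$. By continuity of $h$, uniformly for $z\in Q_i$,
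\[
Hv_\epsilon(z)=a(z_i)m_i(t)+\sum_{j>i}h(z_i,z_j)\omega_j+o(1).
\]
Since $r_\epsilon$ vanishes after time $t_n+n\epsilon$, we also have $0\le Hr_\epsilon\le C_h(t_n-t_i+n\epsilon)$ on $Q_i$. Moreover,
\[
u_i=\int_{Q_i}v_\epsilon\,e^{Hv_\epsilon+Hr_\epsilon}\,\dd z,\qquad
\int_{Q_i}v_\epsilon\,e^{a(z_i)m_i(t)}\,\dd z=\int_0^{\omega_i^\epsilon}e^{a(z_i)m}\,\dd m=\varphi_{a(z_i)}(\omega_i^\epsilon).
\]
Letting $\epsilon\to0$ yields \eqref{eq:tri} with $b_i$ in the stated interval.

By regularity and the bound $v_\epsilon=O(\epsilon^{-d-1})$, we have $\Lambda(v_\epsilon)\to\sum_i\omega_i\lambda(z_i)$ almost surely. The same holds in the second model. Bounded convergence in $\Phi(f_\epsilon)=\tilde\Phi(f_\epsilon)$ gives \eqref{eq:points}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply Proposition~\ref{pr:points} with $n=1$ and let $u_1\to\infty$. This gives $\pr\{\lambda(z)=0\}=\pr\{\tilde\lambda(z)=0\}$ whenever $z$ is regular for both models. Call such a point \emph{good} if this probability is less than one. By (A), almost every point of $U$ is good. Fix a good $z'$, and write $a=a(z')$ and $\tilde a=\tilde a(z')$.

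\smallskip
\emph{Step 1: two points determine the shape.}
Let $z$ be good with $t<t'$. Put $p=h(z,z')$ and $\tilde p=\tilde h(z,z')$. Apply Proposition~\ref{pr:points} to $(z,z')$ with weights $(u_1,u_2)$. Since $b_2=0$,
\[
\omega_2=\varphi_a^{-1}(u_2),\qquad \varphi_{a(z)}(\omega_1)=u_1e^{-p\omega_2-b_1},
\]
with $b_1$ bounded uniformly in the weights. Subtract \eqref{eq:points} from its one-point version for $z'$ and $u_2$. This shows that
\[
\Delta=\E\big[(1-e^{-\omega_1\lambda(z)})\,e^{-\omega_2\lambda(z')}\big]
\]
equals its counterpart in the second model.

Let $m<\infty$ be the essential infimum of $\lambda(z')$ on the event $\{\lambda(z)>0\}$. For $y>0$,
\[
(1-e^{-y})\min(1,\omega_1)\le1-e^{-\omega_1y}\le(1+y)\min(1,\omega_1).
\]
Both $1-e^{-\lambda(z)}$ and $(1+\lambda(z))1\{\lambda(z)>0\}$ are integrable, and both are positive exactly on $\{\lambda(z)>0\}$. Their expectations against $e^{-\omega_2\lambda(z')}$ are therefore both $\exp\{-m\omega_2+o(\omega_2)\}$ as $\omega_2\to\infty$. Also, the ratio of $\min(1,\varphi_{a(z)}(\omega_1))$ to $\min(1,\omega_1)$ lies in $[1,e^{a(z)}]$. Hence, as $u_2\to\infty$ and uniformly in $u_1>0$,
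\begin{equation}\label{eq:rate}
\log\Delta=\min(0,\log u_1-p\omega_2)-m\omega_2+o(\omega_2).
\end{equation}
The same formula holds with tildes.

First take $\log u_1=p\omega_2+\tilde p\tilde\omega_2$. Both minima vanish, so $m\omega_2=\tilde m\tilde\omega_2+o(\omega_2+\tilde\omega_2)$. Then take $u_1=1$ to obtain
\begin{equation}\label{eq:shape}
p\,\omega_2=\tilde p\,\tilde\omega_2+o(\omega_2+\tilde\omega_2).
\end{equation}
If $a=\tilde a$, then $\omega_2=\tilde\omega_2$ and so $p=\tilde p$. If $a,\tilde a>0$, then $a\omega_2\sim\log u_2\sim\tilde a\tilde\omega_2$ and so $\tilde ap=a\tilde p$. If $a>0=\tilde a$, then $\omega_2=o(\tilde\omega_2)$ and so $\tilde p=0$. The case $\tilde a>0=a$ is symmetric. In every case $\tilde ap=a\tilde p$. Good points are dense and the kernels are continuous, so (i) follows. We have also shown that, for good $z'$,
\begin{equation}\label{eq:diag}
a=\tilde a\quad\Longrightarrow\quad h(\cdot,z')=\tilde h(\cdot,z').
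\end{equation}

\emph{Step 2: three points determine the scale.}
By Fubini's theorem we may assume, after discarding a null set of $z'$, that $z=(t',x)$ is good for almost every $x\in D$. Fix such a $z$, and put $p=h(z,z')$ and $q=h(z',z)$. Apply Proposition~\ref{pr:points} to the list $(z',z,z')$ with weights $(1-s,\eta,s)$, where $0<s<1$ and $\eta>0$. The three times coincide, so every $b_i$ is zero, and
\[
\varphi_a(\omega_3)=s,\qquad \varphi_{a(z)}(\omega_2)=\eta e^{-p\omega_3},\qquad \varphi_a(\omega_1)=(1-s)e^{-q\omega_2-a\omega_3}.
\]
Since $\varphi_a(\omega_1+\omega_3)=\varphi_a(\omega_3)+e^{a\omega_3}\varphi_a(\omega_1)$, the left side of \eqref{eq:points} is
\[
\E\exp\Big(-\omega_2\lambda(z)-\varphi_a^{-1}\big(s+(1-s)e^{-q\omega_2}\big)\lambda(z')\Big).
\]
The intensities have finite means, so this has a right derivative at $\eta=0$. The derivative is $-e^{-p\varphi_a^{-1}(s)}\{A-B(1-s)\}$, where
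\[
A=\E\big[\lambda(z)e^{-\varphi_a^{-1}(1)\lambda(z')}\big]>0,\qquad
B=\frac{q}{1+a}\,\E\big[\lambda(z')e^{-\varphi_a^{-1}(1)\lambda(z')}\big].
\]
The unknown background enters only through $A$ and $B$, and these do not depend on $s$. Equate the derivatives in the two models, and take logarithmic derivatives in $s$ for $s$ near one. This gives an identity of rational functions,
\begin{equation}\label{eq:rational}
-\frac{p}{1+as}+\frac{B}{A-B+Bs}=-\frac{\tilde p}{1+\tilde as}+\frac{\tilde B}{\tilde A-\tilde B+\tilde Bs}.
\end{equation}
Suppose that $a>0$ and $a\ne\tilde a$, and compare residues at $s=-1/a$. The first term on the left has residue $-p/a$, and the first term on the right has residue zero. Each of the other two terms has residue $0$ or $1$. As $p\ge0$, it follows that $p\in\{0,a\}$. This holds for almost every $x\in D$, and hence for every $x\in D$. So $h$ is flat at $z'$.

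\smallskip
\emph{Step 3: conclusion.}
Suppose that $h(\cdot,z')\ne\tilde h(\cdot,z')$. By \eqref{eq:diag}, $a\ne\tilde a$. If $a>0$, then $h$ is flat at $z'$ by Step 2. If $a=0$, then $\tilde a>0$, and (i) gives $h(\cdot,z')=0$. The same argument applies to $\tilde h$, which proves (ii).

In that situation at least one kernel is flat at $z'$. So under the hypothesis of (iii), $h(\cdot,z')=\tilde h(\cdot,z')$ for almost every $z'$, and by continuity for every $z'\in U$.

Now let $U=S$ and $h=\tilde h$. Given $f,v\in\BM(S)$ with $f\le1$, let $w$ solve \eqref{eq:w} and put $f^*=f+ve^{Hw}\in\BM(S)$. Then $w=w_{f^*}$, so the left side of \eqref{eq:joint} equals $\Phi(f^*)$. The function $f^*$ is the same in both models, and $\Phi(f^*)=\tilde\Phi(f^*)$. Hence $(N,\Lambda)$ and $(\tilde N,\tilde\Lambda)$ have the same joint Laplace functional. Since $X(v)=\Lambda(v)-N(Hv)$, the proof is complete.
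\end{proof}

\begin{proof}[Proof of Corollaries~\ref{co:space}--\ref{co:disc}]
In Corollary~\ref{co:space}, take two representations. If both kernels vanish, the last paragraph of the previous proof applies directly. Otherwise suppose that $h\ne0$. For almost every $z'$,
\[
\E\lambda(z')\ge\int_{t<t'}h(z'-z)\,\E N(\dd z)>0,
\]
because $\E N$ has full support. So (A) holds. A flat kernel would be a positive constant on $\R^d$ at lag zero, contradicting $C_h<\infty$. Theorem~\ref{th:main}(iii) applies.

In Corollary~\ref{co:net}, $h$ is neither flat at $z'=(t',j)$ nor identically zero there. The claim follows from Theorem~\ref{th:main}(ii) and continuity.

In discrete time, the proof of Proposition~\ref{pr:lap} holds with backward recursion in place of Picard iteration, and $mH$ is nilpotent. Define regularity using spatial balls and $o(\epsilon^d)$. For distinct times, the proof of Proposition~\ref{pr:points} holds with $Q_i$ the ball about $x_i$ in the time slice $t_i$. Points of $Q_i$ do not excite one another, so $\varphi_0$ replaces $\varphi_{a(z_i)}$ in \eqref{eq:tri}. Step 1 of the previous proof then has $\omega_2=\tilde\omega_2=u_2$, and \eqref{eq:shape} gives $h=\tilde h$. The argument for the joint law is unchanged.
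\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:time}]
Clearly $h\in\mathcal I$. Let $\tilde h\in\mathcal I$ with $\tilde h\ne h$, and put $a=h(0)$ and $\tilde a=\tilde h(0)$. Condition (A) holds, so Theorem~\ref{th:main} gives $a\ne\tilde a$ and $\tilde ah=a\tilde h$. Steps 1--3 show that $\tilde a<a$ and that $h$ is exponential. Step 4 proves the converse. We write $h_{ij}=h(t_j-t_i)$.

\smallskip
\emph{Step 1: conditioning on an empty interval.}
Fix $T>0$ and finitely many increasing times $t_i<T$ that are regular for the second model. Repeat the proof of Proposition~\ref{pr:points} with $f=1_{(0,T)}+f_\epsilon$. Now $w_f=1_{(0,T)}+v_\epsilon$ with $v_\epsilon=f_\epsilon e^{-Hw_f}$, and \eqref{eq:joint} gives
\[
\Phi(f)=\E\big[1\{N(0,T)=0\}\,e^{-\Lambda(v_\epsilon)}\big].
\]
The event $\{N(0,T)=0\}$ has probability $e^{-\mu T}$ in both models. On this event, $\Lambda=\mu\,\dd t$ on $(0,T)$ in the first model. The term $Hr_\epsilon(t)$ is replaced by $\int_0^{T-t}h$. Let $\E^\circ$ denote expectation in the second model given that $(0,T)$ is empty. We obtain, for all $\tilde\omega_i\ge0$,
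\begin{equation}\label{eq:void}
\E^\circ e^{-\sum_i\tilde\omega_i\tilde\lambda(t_i)}=e^{-\mu\sum_i\omega_i},\qquad
\varphi_a(\omega_i)\,e^{\sum_{j>i}h_{ij}\omega_j}=c_i\,\varphi_{\tilde a}(\tilde\omega_i)\,e^{\sum_{j>i}\tilde h_{ij}\tilde\omega_j},
\end{equation}
where $c_i=\exp\int_0^{T-t_i}(\tilde h-h)$.

For a single point, $\omega=c\tilde\omega+\frac12c(\tilde a-ac)\tilde\omega^2+O(\tilde\omega^3)$. Laplace transforms are log-convex, so $\omega$ is concave in $\tilde\omega$, and $\tilde a\le ac$. Moving the point towards $T$ gives $\tilde a\le a$. Hence $\tilde a<a$.

\smallskip
\emph{Step 2: removing the second kernel.}
Choose $T$ such that $h>0$ on $[0,T]$. Take regular times $t_0<\dots<t_n<t_*<T$, with $t_*$ so close to $T$ that $\tilde a<ac_*$. There is then a finite $y_0<0$ with $c_*\varphi_{\tilde a}(y_0)=-1/a$.

Fix $\tilde\omega_0,\dots,\tilde\omega_n\ge0$ and regard \eqref{eq:void} as an identity in $y=\tilde\omega_*$. Its right side is real analytic on $(y_0,\infty)$. Its left side is the Laplace transform of a positive measure. Such a transform is singular at its abscissa of convergence, if that is finite (Widder, 1941, Ch.~II, Theorem 5b). So \eqref{eq:void} holds for all $y>y_0$.

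Tilt the law by $e^{-y\tilde\lambda(t_*)}$ and normalise. Under the tilted law, \eqref{eq:void} holds for $t_0,\dots,t_n$ with $c_i$ replaced by
\[
c_i(y)=c_i\exp(\tilde h_{i*}y-h_{i*}\omega_*).
\]
As $y\downarrow y_0$ we have $\omega_*\to-\infty$, and hence $c_i(y)\to\infty$. Put $\tilde\omega_i=u_i/(ac_i(y))$, $\xi_i=a\omega_i$, $\bar h=h/a$ and $\nu=\mu/a$. By the continuity theorem for Laplace transforms, there are nonnegative variables $Y_0,\dots,Y_n$ with
\begin{equation}\label{eq:Y}
\E e^{-\sum_iu_iY_i}=e^{-\nu\sum_i\xi_i},\qquad u_i=(e^{\xi_i}-1)\,e^{\sum_{j>i}\bar h_{ij}\xi_j}.
\end{equation}
By a further limit, such variables exist for all $0<t_0<\dots<t_n<T$, regular or not.

\smallskip
\emph{Step 3: a gamma limit.}
Let $u^R$ correspond to $\xi=(0,R,\dots,R)$ in \eqref{eq:Y}. Tilt the law of $Y$ by $e^{-\sum_ju_j^RY_j}$, and put
\[
F=Y_0\,e^{R\sum_{j\ge1}\bar h_{0j}},\qquad \Gamma_j=u_j^RY_j\quad(j\ge1).
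\]
For $\sigma,s_j\ge0$, evaluate \eqref{eq:Y} at $u_0=\sigma e^{R\sum_{j\ge1}\bar h_{0j}}$ and $u_j=u_j^Re^{s_j}$. Write $\xi_j=R+\delta_j$ for $j\ge1$. Then $e^{\xi_0}=1+\sigma e^{-\sum_l\bar h_{0l}\delta_l}$. By backward induction, as $R\to\infty$, $\delta$ converges to the solution of $\sum_{l\ge j}\bar h_{jl}\delta_l=s_j$. So $(F,\Gamma)$ converges in law, and the limit satisfies
\begin{equation}\label{eq:gamma}
\E\exp\Big(-\sigma F-\sum_j(e^{s_j}-1)\Gamma_j\Big)=e^{-\sum_j\alpha_js_j}\big(1+\sigma e^{-\sum_j\pi_js_j}\big)^{-\nu}.
\end{equation}
Here $\alpha$ and $\pi$ solve the triangular systems
\begin{equation}\label{eq:systems}
\sum_{1\le j\le l}\alpha_j\bar h_{jl}=\nu,\qquad \sum_{1\le j\le l}\pi_j\bar h_{jl}=\bar h_{0l},\qquad l=1,\dots,n.
\end{equation}

By \eqref{eq:gamma}, $F$ has mean and variance $\nu$, and the $\Gamma_j$ are independent. The variables $V_j=\exp\{-(e^{s_j}-1)\Gamma_j\}\in[0,1]$ satisfy
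\[
\E V_j=e^{-\alpha_js_j},\qquad \E(FV_j)=\nu e^{-(\alpha_j+\pi_j)s_j}.
\]
Hence $\alpha_j\ge0$ and $\alpha_j+\pi_j\ge0$. Put $\gamma_j=2\alpha_j+\pi_j$. If $\gamma_j=0$, then $\pi_j=0$. Otherwise take $s_j=1/\gamma_j$, so that $|\mathrm{cov}(F,V_j)|\ge\nu|\pi_j|/(e\gamma_j)$. The $V_j$ are independent with variances at most one. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_{j:\gamma_j>0}\pi_j^2/\gamma_j^2\le e^2/\nu .
\end{equation}

Keep the first two times and the last time fixed, and refine the partition of $[t_1,t_n]$ so that its mesh tends to zero. By \eqref{eq:systems}, $\sum_{j\le l}\gamma_j\bar h_{jl}=2\nu+\bar h_{0l}$. Since $\bar h$ is bounded away from zero on $[0,T]$, the sum $\sum_j\gamma_j$ stays bounded. Subtract the equations for $l$ and $l-1$, and use the uniform continuity of $\bar h$. This gives $\max_{l\ge2}\gamma_l\to0$, and so $\sum_{j\ge2}\gamma_j^2\to0$. By \eqref{eq:bessel} and the Cauchy--Schwarz inequality, $\sum_{j\ge2}|\pi_j|\to0$. As $\pi_1=\bar h_{01}$, the last equation for $\pi$ in \eqref{eq:systems} yields
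\[
\bar h(t_n-t_0)=\bar h(t_1-t_0)\,\bar h(t_n-t_1).
\]
Thus $h(t)=ae^{-bt}$ on every interval $[0,T]$ on which $h$ is positive. By continuity $h$ has no first zero, so the formula holds for all $t$. Finally, $\int h<1$ gives $b>a$.

\smallskip
\emph{Step 4: construction of the backgrounds.}
Let $h=ae^{-bt}$ and $\tilde h=\tilde ae^{-bt}$, with $0<\tilde a<a<b$, and put $p=1-\tilde a/a$. Define
\[
\mathcal B(\zeta)=\frac bp(1-p\zeta)\log\frac{1-p\zeta}{1-p}-a(1-\zeta).
\]
Then $\mathcal B(1)=0$ and $\mathcal B(0)\ge b-a>0$. For $k\ge2$, the coefficient of $\zeta^k$ in $\mathcal B$ is $bp^{k-1}/\{k(k-1)\}$. Let $Z_t$ count independent particles, each of which dies at rate $\mathcal B(0)$ and splits into $k$ particles at the rate given by that coefficient. Groups of $k\ge1$ particles immigrate at rate $\mu bp^k/(ak)$. The initial count has generating function $\{(1-p)/(1-p\zeta)\}^{\mu/a}$. Put
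\[
\tilde X(\dd t)=\tilde a\,(\mu/a+Z_t)\,\dd t .
\]

For $f\in\BM(S)$ with $f\le1$, let $w=w_f$, $\tilde w=\tilde w_f$ and $\psi=Hw-\tilde H\tilde w$. Then
\[
1-w=(1-\tilde w)e^{-\psi},\qquad \dot\psi=b\psi-aw+\tilde a\tilde w\quad\text{a.e.}
\]
Define $\zeta(t)<1/p$ by $e^\psi=(1-p\zeta)/(1-p)$. Substitution gives $-\dot\zeta=\mathcal B(\zeta)-\tilde a\tilde w\zeta$, with $\zeta=1$ for large $t$. This is the backward equation for the expectation of $\exp(-\tilde a\int_t^\infty\tilde wZ)$ for the family of one particle alive at time $t$. Its solution is unique, so $\zeta(t)$ equals that expectation. Since $\sum_{k\ge1}p^k(1-\zeta^k)/k=\psi$,
\[
\E e^{-\tilde X(\tilde w)}=\exp\Big\{-\frac\mu a\Big(\tilde a\int_0^\infty\tilde w+b\int_0^\infty\psi+\psi(0)\Big)\Big\}=\exp\Big(-\mu\int_0^\infty w\Big).
\]
The last equality follows by integrating the equation for $\dot\psi$. By \eqref{eq:joint}, the two processes have the same generating functional, so $\tilde h\in\mathcal I$.

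Finally let $\tilde a\downarrow0$. Since $\E\tilde X\le\E N$, the backgrounds are tight. Also $\tilde w_f\to f$ uniformly, on a fixed bounded support, so $\E\tilde X(|\tilde w_f-f|)\to0$. Any limit $X_0$ therefore satisfies $\E e^{-X_0(f)}=\E\prod_{z\in N}(1-f(z))$ for continuous compactly supported $f\le1$. Hence $0\in\mathcal I$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:cons}]
Work on the event that $\hat P_n\to P$. By density, $\inf_j\rho(\hat P_n,P_j)\le\rho(\hat P_n,P)$, so $P_{j_n}\to P$. By compactness, it suffices to show that any $L^1$ limit $\tilde h\in\mathcal K$ of a subsequence of $(\hat h_n)$ equals $h$ on the observed lags. Pass to that subsequence.

Let $f$ be continuous with compact support in $U$ and $0\le f\le1$. Let $\Lambda_n$ and $v_f^n$ belong to model $j_n$. Since $w_f\le1$, we have $cf\le v_f^n\le f$, where $c=\exp(-\sup_{g\in\mathcal K}\|g\|_1)$. Gronwall's inequality applied to \eqref{eq:w} gives $|v_f^n-\tilde v_f|\le\epsilon_nf$ with $\epsilon_n\to0$. The function $\tilde v_f$ is continuous, because translation is continuous in $L^1$.

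By \eqref{eq:key}, for $0<s\le1$,
\[
\E e^{-cs\Lambda_n(f)}\ge\E e^{-\Lambda_n(v_{sf}^n)}\longrightarrow\Phi(sf)\ge1-s\,\E N(f).
\]
So the random measures $\Lambda_n$ are tight on $U$ in the vague topology. Let $\tilde\Lambda$ be a limit. The same bound gives $\E\tilde\Lambda(f)\le\E N(f)/c<\infty$. Passing to the limit in \eqref{eq:key} gives
\[
\E e^{-\tilde\Lambda(\tilde v_f)}=\E\prod_{z\in N}(1-f(z)).
\]

The analytic continuation in Proposition~\ref{pr:lap}, the proof of Proposition~\ref{pr:points} and the proof of equality of kernels in Theorem~\ref{th:main} use only two facts about $\tilde\Lambda$. These are this identity for continuous $f$, and the finiteness of $\E\tilde\Lambda$ on compact subsets of $U$. Both hold here, and neither kernel is flat. Therefore $\tilde h=h$ on the observed lags.
\end{proof}

\end{document}
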